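# On a Least Squares Proof of the Optimality Condition for Kernel-based Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Smola and Schölkopf which characterizes the minimizers of a regularized risk functional. One argument covers differentiable and non-differentiable convex costs, multiple measurement operators, and regularization operators with a null space. We choose the slopes of the costs so that the optimality equation holds as well as possible in the least squares sense, and observe that a nonzero residual would lower the risk. The only convexity facts used concern functions of one real variable. The paper ends by deducing the equivalence between Support Vector kernels and Green's functions.

## 1 Introduction

Minimizers of regularized risk functionals have been described in increasing generality, from Morozov's quadratic costs [11] to the non-differentiable costs of Support Vector machines. Smola and Schölkopf [14, Theorem 12] state a necessary and sufficient optimality condition for convex costs and multiple operators. Adapting an argument of Canu, they prove it for $C^1$ costs by means of the Euler–Lagrange equations. For general convex costs, which Support Vector machines require, they sketch a smoothing and limiting procedure [14, Appendix B].

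Complete proofs of such conditions for non-differentiable costs were given later, using subdifferential calculus [15], [6], [8], [7] or Fenchel duality [13]. The shortest route known to us writes optimality as $0\in\partial R[f]$ and then quotes the sum and chain rules for subdifferentials. The difficulty of the theorem is contained in these rules, whose standard proofs rest on the separation of convex sets [2].

Our aim is a proof of the whole theorem which needs none of this. It consists of one identity and the minimization of a sum of squares over a box. The underlying device is borrowed from optimization. That the shortest subgradient yields a descent direction is classical [9], and Dax [3], [4], [5] used residuals of constrained least squares problems to prove theorems of the alternative. His work is the closest to ours in method. Our contribution is to apply the device directly to the slopes of the individual costs, so that the subdifferential of the risk never has to be computed, or even defined.

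Section 2 fixes the setting, and section 3 states and proves the optimality condition. Section 4 deduces the correspondence between kernels and Green's functions [14, Theorem 17]. Section 5 compares the proof with earlier ones. Appendix A adds hard constraints, which are not needed for the theorem of section 3.

## 2 Regularized Risk Minimization

Let $\mathcal H$ be a real vector space, $\hat P$ a linear map from $\mathcal H$ into a real dot product space, and $L_1,\dots,L_n$ linear functionals on $\mathcal H$. Given convex costs $c_\nu:\mathbb R\to\mathbb R$ and $\lambda\ge0$, we consider

$$R[f]=\sum_{\nu=1}^n c_\nu(L_\nu f)+\frac\lambda2\|\hat Pf\|^2 . \tag{1}$$

We assume neither completeness of the spaces nor continuity of the linear maps. As in [14, eq. (120)], the symbol $\hat P^*\hat Pf$ stands for the linear functional

$$\psi\longmapsto(\hat Pf\cdot\hat P\psi),\qquad\psi\in\mathcal H. \tag{2}$$

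**Example 1 (Multiple Operator Equations)**
*The regularized risk of [14] is obtained by letting $\nu$ run over the pairs $(i,j)$ with $1\le i\le q$ and $1\le j\le l_i$, and setting*

$$L_\nu f=(\hat A_if)(\mathbf x_{ij}),\qquad c_\nu(z)=\frac1{l_i}\,c_i(z,\mathbf x_{ij},y_{ij}). \tag{3}$$

*Here the $\hat A_i$ are linear operators and the $(\mathbf x_{ij},y_{ij})$ are the observations. The functional $L_\nu$ is written $\hat A_i^*\delta_{\mathbf x_{ij}}$ in [14].*

The difference quotients of a convex function $c:\mathbb R\to\mathbb R$ are monotone. Hence $c$ has finite one-sided derivatives $c'_-(z)\le c'_+(z)$, and every slope $a$ in the interval

$$\partial c(z):=[c'_-(z),\,c'_+(z)] \tag{4}$$

satisfies

$$c(z+s)-c(z)-as\ge0\qquad\text{for all }s\in\mathbb R. \tag{5}$$

This is all we shall use about convexity.

## 3 The Generalized Theorem of Morozov

**Theorem 2 (Optimality Condition)**
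*An element $f\in\mathcal H$ minimizes $R$ if and only if there are slopes $a_\nu\in\partial c_\nu(L_\nu f)$ such that*

$$\lambda\hat P^*\hat Pf+\sum_{\nu=1}^n a_\nu L_\nu=0 . \tag{6}$$

For differentiable costs the only possible slopes are $a_\nu=c_\nu'(L_\nu f)$. In the setting of Example 1, with $\lambda>0$, condition (6) then reads

$$\hat P^*\hat Pf=-\frac1\lambda\sum_{i=1}^q\frac1{l_i}\sum_{j=1}^{l_i}\partial_1c_i\big((\hat A_if)(\mathbf x_{ij}),\mathbf x_{ij},y_{ij}\big)\,\hat A_i^*\delta_{\mathbf x_{ij}}, \tag{7}$$

which is Theorem 12 of [14]. For general convex costs, (6) is the extension announced in [14, eq. (122)].

**Proof:**
Put $z_\nu=L_\nu f$. For $a$ in the box $B=\prod_\nu\partial c_\nu(z_\nu)$, let $r_a$ denote the functional on the left of (6). Expanding the square in (1) gives, for $\psi\in\mathcal H$ and $t>0$,

$$R[f+t\psi]-R[f]=t\,r_a(\psi)+\sum_\nu\Big[c_\nu(z_\nu+tL_\nu\psi)-c_\nu(z_\nu)-t\,a_\nu L_\nu\psi\Big]+\frac{\lambda t^2}2\|\hat P\psi\|^2 . \tag{8}$$

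The brackets are nonnegative by (5). So if $r_a=0$, then $f$ is a minimizer.

Conversely, let $f$ be a minimizer. The common null space of $\hat P^*\hat Pf,L_1,\dots,L_n$ has finite codimension. Let $e_1,\dots,e_m$ be a basis of a complement, so that $r_a=0$ as soon as all $r_a(e_k)$ vanish. Choose $a$ in the compact box $B$ to minimize

$$S(a)=\sum_k r_a(e_k)^2,\qquad\text{and put}\qquad\psi=-\sum_k r_a(e_k)\,e_k . \tag{9}$$

By linearity,

$$r_a(\psi)=-S(a),\qquad\frac{\partial S}{\partial a_\nu}(a)=2\sum_k r_a(e_k)\,L_\nu e_k=-2L_\nu\psi . \tag{10}$$

If $L_\nu\psi>0$, a small increase of $a_\nu$ would lower $S$. So $a_\nu$ must be the right end of its interval, which is the right derivative of $c_\nu$ at $z_\nu$. Likewise, if $L_\nu\psi<0$, then $a_\nu$ is the left derivative. If $L_\nu\psi=0$, the $\nu$-th bracket in (8) is zero. In all three cases that bracket is $o(t)$ as $t\downarrow0$, and therefore

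$$0\le R[f+t\psi]-R[f]=-t\,S(a)+o(t). \tag{11}$$

Hence $S(a)=0$, and so $r_a=0$. ∎

## 4 On Green's Functions and Support Vector Kernels

As in [14, section 7], we now take the measurements to be point evaluations and let $\lambda>0$. Let $\hat P$ be defined on a vector space $\mathcal H_0$ of real functions on a set $V$. A Green's function of $\hat P^*\hat P$ is a family $G_{\mathbf x}\in\mathcal H_0$ with $\hat P^*\hat PG_{\mathbf x}=\delta_{\mathbf x}$, that is,

$$(\hat PG_{\mathbf x}\cdot\hat Ph)=h(\mathbf x)\qquad\text{for all }h\in\mathcal H_0,\ \mathbf x\in V. \tag{12}$$

A nonzero constant $h$ with $\hat Ph=0$ cannot satisfy (12), so we carry the unpenalized offset as a separate coordinate. Thus $\mathcal H=\mathcal H_0\oplus\mathbb R$, and for $f=g+b$ we set $\hat Pf=\hat Pg$ and $L_\nu f=f(\mathbf x_\nu)=g(\mathbf x_\nu)+b$. We write

$$k(\mathbf x,\mathbf x')=G_{\mathbf x}(\mathbf x'),\qquad K_{\mu\nu}=k(\mathbf x_\mu,\mathbf x_\nu),\qquad D_{\mu\nu}=(\hat PG_{\mathbf x_\mu}\cdot\hat PG_{\mathbf x_\nu}). \tag{13}$$

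The Support Vector machine with kernel $k$ returns a function $\sum_\nu\alpha_\nu k(\mathbf x_\nu,\cdot)+b$ whose coefficients minimize

$$\sum_\nu c_\nu\big((K\alpha)_\nu+b\big)+\frac\lambda2\,\alpha^\top K\alpha . \tag{14}$$

**Theorem 3 (Green's Functions as Support Vector Kernels)**
*With $\Phi(\mathbf x)=\hat PG_{\mathbf x}$ we have $k(\mathbf x,\mathbf x')=(\Phi(\mathbf x)\cdot\Phi(\mathbf x'))$. In particular $k$ is symmetric and positive semidefinite, and $D=K$. For arbitrary costs, (14) equals $R[\sum_\nu\alpha_\nu G_{\mathbf x_\nu}+b]$. For convex costs $c_\nu:\mathbb R\to\mathbb R$, the following statements about $f\in\mathcal H$ are equivalent:*

*(a) $f$ minimizes $R$ on all of $\mathcal H$.*

*(b) $f$ is a solution of the Support Vector machine with kernel $k$.*

*(c) There are $\alpha$ and $b$ with*

$$f=\sum_\nu\alpha_\nu G_{\mathbf x_\nu}+b,\qquad\sum_\nu\alpha_\nu=0,\qquad-\lambda\alpha_\nu\in\partial c_\nu(f(\mathbf x_\nu)). \tag{15}$$

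**Proof:**
Taking $h=G_{\mathbf x'}$ in (12) gives the dot product formula, and hence $D=K$. Inserting the expansion into (1) then gives (14). Thus (b) says that $f$ is a minimizer of $R$ on the subspace $\mathcal H_1$ spanned by the $G_{\mathbf x_\nu}$ and the offset $1$.

For $f=g+b$ and slopes $a$, put $w=\lambda g+\sum_\nu a_\nu G_{\mathbf x_\nu}$. By (12), the left side of (6) is the functional

$$r_a(h+\beta)=(\hat Pw\cdot\hat Ph)+\beta\sum_\nu a_\nu,\qquad h\in\mathcal H_0,\ \beta\in\mathbb R. \tag{16}$$

If (a) or (b) holds, apply Theorem 2 to $\mathcal H$ or $\mathcal H_1$ respectively. In each case the space contains $w$ and $1$, so $\|\hat Pw\|^2=r_a(w)=0$ and $\sum_\nu a_\nu=r_a(1)=0$. Then $w=0$ by (12), which gives (c) with $\alpha=-a/\lambda$.

If (c) holds, then (16) vanishes for $a=-\lambda\alpha$, and Theorem 2 gives (a). Since $f\in\mathcal H_1$, (b) follows as well. ∎

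**Remark 4 (On the Scope of Theorem 3)**
*The assertions preceding the equivalence are Theorem 17 of [14]. The term "Hilbert Schmidt kernel" is justified there by the dot product representation. Square integrability does not follow in general, as $k(x,x')=\frac12e^{-|x-x'|}$ with $\hat Pf=(f,f')$ on the real line shows.*

*The equivalence adds that nothing is lost by restricting $R$ to kernel expansions. This is known as the representer theorem; see [10], [12], and [6] for the form (15). Equation (12) is the reproducing property of [1].*

**Example 5 ($\epsilon$-insensitive Costs)**
*For $c_\nu(z)=\max(|z-y_\nu|-\epsilon,0)$ all slopes lie in $[-1,1]$, and the only slope at a point with $|z-y_\nu|<\epsilon$ is $0$. So (15) yields the box constraints $|\alpha_\nu|\le1/\lambda$, and $\alpha_\nu=0$ for every observation strictly inside the tube. No slack variables are needed.*

## 5 Discussion

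The proof of Theorem 2 uses the one-sided derivatives of a convex function on the line, finite-dimensional linear algebra, and the existence of a minimum of a polynomial on a compact box. Each of the earlier routes needs a further layer of argument:

- **Smoothing [14].** A given minimizer need not minimize any of the smoothed problems. To complete the sketch one must produce approximating solutions and pass to the limit in their slopes. We work at the given $f$ throughout.
- **Subdifferential calculus [15], [6], [8], [7].** One must know that a subgradient of the risk splits into subgradients of its terms. In our proof (9) constructs the required slopes, and (10) and (11) verify them.
- **Duality [13].** One introduces conjugate functions and invokes a theorem that provides a dual solution with no duality gap. Our proof has no dual problem.

The saving comes from the fact that each cost depends on a single real number. The admissible slopes therefore form a box, and minimality on a box can be read off one coordinate at a time. It selects exactly the one-sided derivatives which govern the risk in the direction $\psi$.

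The simplification we claim concerns the optimality condition for all convex costs, and with it the characterization (15). Two special parts were already very short, and we claim no new idea for them. For $C^1$ costs the box is a single point, and our argument reduces to the classical first variation, with (8) replacing the appeal to the Euler–Lagrange equations. The one-line computation of $D=K$ is that of [14]. Some of the cited works also go beyond the theorem considered here, to expected risks [6] or to costs which couple several observations [7]. We do not treat those cases.

## A Hard Constraints

Constraints of the form $L_\nu f\in J_\nu$, with closed intervals $J_\nu$, occur in [14, Examples 13 and 26]. To include them, take a finite convex cost $c_\nu$ and redefine it to be $+\infty$ outside $J_\nu$. Its right derivative is then $+\infty$ at a right end point of $J_\nu$, and its left derivative is $-\infty$ at a left end point. For $z\in J_\nu$, let $\partial c_\nu(z)$ be the set of real numbers between the two derivatives. This is a nonempty closed interval, and (5) still holds.

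**Theorem 6 (Optimality under Hard Constraints)**
*For these costs, Theorem 2 and the equivalence in Theorem 3 hold for every $f$ with $R[f]<\infty$.*

**Proof:**
Suppose first that $S$ attains its minimum on the possibly unbounded box $B$. If $L_\nu\psi>0$, minimality again makes $a_\nu$ the largest element of its interval. The right derivative is therefore finite and equals $a_\nu$, so the bracket in (8) is $o(t)$. The case $L_\nu\psi<0$ is symmetric, and the rest of both proofs is unchanged.

It remains to show that the minimum is attained. Put $u_\nu=(L_\nu e_k)_k\in\mathbb R^m$. Then $S(a)$ is the squared distance from $\sum_\nu a_\nu u_\nu$ to a fixed point. So it suffices to show that

$$Z=\Big\{\sum_\nu a_\nu u_\nu:\ a\in B\Big\} \tag{17}$$

is closed whenever $B$ is a product of closed intervals.

We use Carathéodory's reduction and induction on $n$, the case $n=0$ being trivial. By splitting $\mathbb R$ into two closed half-lines we may assume that no factor of $B$ is the whole line. If the $u_\nu$ are linearly independent, $Z$ is closed as the image of $B$ under an injective linear map.

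Otherwise $\sum_\nu d_\nu u_\nu=0$ for some $d\ne0$. For $a\in B$, the set of $t$ with $a+td\in B$ is a nonempty closed interval other than $\mathbb R$, so it has an end point. There, some coordinate of $a+td$ is an end point of its own interval, and $a+td$ represents the same element of $Z$ as $a$. Hence $Z$ is the union of the finitely many sets obtained by fixing one coordinate at an end point. Each of these is closed by induction. ∎

## References

[1] N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

[2] C. Clason and T. Valkonen. *Introduction to Nonsmooth Analysis and Optimization.* arXiv:2001.00216, 2020.

[3] A. Dax. A new theorem of the alternative. *Mathematical Programming*, 47:297–299, 1990.

[4] A. Dax. The relationship between theorems of the alternative, least norm problems, steepest descent directions, and degeneracy: A review. *Annals of Operations Research*, 46–47:9–60, 1993.

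[5] A. Dax. An elementary proof of Farkas' lemma. *SIAM Review*, 39(3):503–507, 1997.

[6] E. De Vito, L. Rosasco, A. Caponnetto, M. Piana, and A. Verri. Some properties of regularized kernel methods. *Journal of Machine Learning Research*, 5:1363–1390, 2004.

[7] F. Dinuzzo. Fixed-point and coordinate descent algorithms for regularized kernel methods. arXiv:1008.5090, 2010.

[8] F. Dinuzzo, M. Neve, G. De Nicolao, and U. P. Gianazza. On the representer theorem and equivalent degrees of freedom of SVR. *Journal of Machine Learning Research*, 8:2467–2495, 2007.

[9] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms I.* Springer, Berlin, 1993.

[10] G. Kimeldorf and G. Wahba. Some results on Tchebycheffian spline functions. *Journal of Mathematical Analysis and Applications*, 33(1):82–95, 1971.

[11] V. A. Morozov. *Methods for Solving Incorrectly Posed Problems.* Springer, 1984.

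[12] T. Poggio and F. Girosi. Networks for approximation and learning. *Proceedings of the IEEE*, 78:1481–1497, 1990.

[13] R. M. Rifkin and R. A. Lippert. Value regularization and Fenchel duality. *Journal of Machine Learning Research*, 8:441–479, 2007.

[14] A. J. Smola and B. Schölkopf. On a kernel-based method for pattern recognition, regression, approximation, and operator inversion. GMD Technical Report 1064, 1997.

[15] I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4:1071–1105, 2003.
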